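\documentclass[12pt, reqno]{amsart}

\usepackage{amssymb, amsmath, hyperref, fullpage}

\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}

\newcommand{\R}{\mathbb R}
\newcommand{\p}{\mathbb P}
\newcommand{\E}{\mathbb E}
\newcommand{\eps}{\varepsilon}
\newcommand{\card}{{\mathrm{card}}}
\newcommand{\dist}{{\mathrm{dist}}}

\begin{document}

\title{Dimension-free Littlewood--Offord estimates for quasi-norms}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We extend the theorem of Erd\H os and Kleitman to every real quasi-normed space: if $\|a_i\|\ge 1$ for all $i$, then at most $\binom{N}{\lfloor N/2\rfloor}$ of the sums $\pm a_1\pm\dots\pm a_N$ lie in any ball of radius $c$, where $c>0$ depends only on the constant in the quasi-triangle inequality. The bound is attained, and the radius must depend on that constant. We also prove Hal\'asz's estimate $Cn^{-d/2}$ when every subspace of dimension less than $d$ is at distance at least $1$ from $n$ of the vectors; here the radius and $C$ depend also on $d$. Both results come from an inverse theorem in which the dimension of the space does not appear.
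\end{abstract}

\section{Introduction}

Let $E$ be a real vector space of any dimension, and let $\|\cdot\|$ be a quasi-norm on $E$ with unit ball $K$, so that
\begin{align*}
\|x+y\|\le C_K\big(\|x\|+\|y\|\big),\qquad x,y\in E.
\end{align*}
For a random vector $X$ in $E$ write $Q(X,t)=\sup_{x\in E}\p\big(\|X-x\|\le t\big)$. The Littlewood--Offord problem asks for upper bounds on $Q(X,t)$ when
\begin{align}\label{def X}
X=\sum_{i=1}^N\eps_ia_i,
\end{align}
where $a_1,\dots,a_N\in E$ are fixed and the $\eps_i$ are independent uniform signs.

\smallskip

The first line of work on this problem looks for bounds that hold in every dimension. Set $\beta_N=2^{-N}\binom{N}{\lfloor N/2\rfloor}$, which is of order $N^{-1/2}$. The following theorem is due to Erd\H os \cite{Erd45} for $E=\R$ and to Kleitman in general.

\begin{thm}\cite{Kle70}\label{thm kleitman}
If $\|\cdot\|$ is a norm and $\|a_i\|\ge1$ for all $i$, then $Q(X,t)\le\beta_N$ for every $t<1$.
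\end{thm}

Equality holds when all the $a_i$ are equal. See \cite{LR94, LX20} for other results valid for all norms.

\smallskip

A second line uses Fourier analysis in a Euclidean space of fixed dimension. Hal\'asz \cite{Hal77} obtained the bound $CN^{-d/2}$ for vectors that are well spread in $\R^d$; see also \cite{TV12}. Inverse theorems were proved in \cite{TV09, NV11}, and estimates under Diophantine conditions in \cite{FS07, RV09}.

\smallskip

Friedland, Giladi and Gu\'edon carried the Fourier method over to quasi-norms, for the Diophantine estimates in \cite{FGG14} and for inverse theorems in \cite{FGG15}. Their constants depend on the dimension. For instance, the bound in \cite[Theorem 3.1]{FGG14} for $E=\R^m$ contains the factor $(C_K/\pi)^m|K|/\gamma_m(K)$. Kleitman's argument does not carry over either. It uses a linear functional norming each $a_i$, and a space such as $L_p[0,1]$ with $p<1$ has no nonzero continuous functionals. One can pass to the convex hull of $K$ in the span of the $a_i$, but this may shrink the admissible radius by a power of the dimension. Our main result is that no such loss is needed.

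\begin{thm}\label{thm main}
There is $c>0$, depending only on $C_K$, such that for every $N\ge1$ and all $a_1,\dots,a_N\in E$ with $\|a_i\|\ge1$,
\begin{align*}
Q(X,c)\le\beta_N=2^{-N}\binom{N}{\lfloor N/2\rfloor}.
\end{align*}
\end{thm}

The radius has to depend on $C_K$. To see this, fix $0<p<1$ and $N\ge2$. For $y\in\R^N$ let $\|y\|^p$ be the infimum of $\sum_j|\lambda_j|^p$ over all representations $y=\sum_j\lambda_j\sigma_j$ with $\sigma_j\in\{-1,1\}^N$. This is a quasi-norm with constant $C_K=2^{1/p-1}$. In a representation of a basis vector $e_i$, the $i$-th coordinate gives $\Sigma=\sum_j|\lambda_j|\ge1$, and any other coordinate gives $|\lambda_j|\le\Sigma/2$ for all $j$. Hence $\|e_i\|\ge C_K$. The vectors $a_i=e_i/C_K$ therefore satisfy $\|a_i\|\ge1$, while \emph{all} their signed sums lie in the ball of radius $1/C_K$. We do not determine the best value of $c$.

\smallskip

Theorem \ref{thm main} is proved in Section \ref{sec erdos}, together with a version for general independent summands. Section \ref{sec halasz} contains the corresponding form of Hal\'asz's theorem, Theorem \ref{thm halasz}: if every subspace of dimension less than $d$ is at distance at least $1$ from at least $n$ of the $a_i$, then
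\begin{align*}
Q(X,c)\le Cn^{-d/2},
\end{align*}
with $c,C$ depending only on $d$ and $C_K$. We do not know of such a statement in the literature even for general norms.

Both estimates rest on an inverse theorem, Theorem \ref{thm inverse}. One of its consequences is Corollary \ref{cor reduction}: if $Q(X,1)\ge N^{-A}$ and $N$ is large, then all but $N^\eta$ of the $a_i$ can be moved by a bounded amount into a subspace of bounded dimension, and the small ball probability drops by a factor of at most $N^\eta$. Our results involve no arithmetic condition, and do not replace the Diophantine estimate of \cite{FGG14}.

\smallskip

The inverse theorem is proved in two stages. First we write $a_i=f_i+b_i$, where the $f_i$ span a space of small dimension and $\sum_i\eps_ib_i$ is of moderate size. In the setting of Theorem \ref{thm main}, that size is a power of $\log N$. The main step, Lemma \ref{lem weights}, removes this loss on all small sets of indices. Homogeneity of the quasi-norm lets us pass from the discrete cube to the solid cube, and there the Poincar\'e inequality takes the place of duality.

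\smallskip

\noindent{\bf Notation.} By the Aoki--Rolewicz theorem (see \cite{KPR84}), $\|\cdot\|$ is equivalent, within a factor $4^{1/p}$, to a $p$-norm with $2^{1/p}=2C_K$. This only affects constants in our results, so from now on we assume
\begin{align*}
\|x+y\|^p\le\|x\|^p+\|y\|^p,\qquad x,y\in E.
\end{align*}
We may also assume that $E$ has finite dimension, by restricting to the span of the $a_i$ and the center of the ball. The letters $C,c$ denote positive constants depending only on $p$, and $C_d,c_d$ may depend also on $d$. For a subspace $F$, the quotient $p$-norm is $\|x\|_F=\min_{f\in F}\|x-f\|$.

We write $[N]=\{1,\dots,N\}$, and $|\cdot|_1,|\cdot|_2$ for the usual norms on $\R^N$. For a family $a=(a_i)$ and $y\in\R^N$, put $a(y)=\sum_iy_ia_i$, so that $X=a(\eps)$. The subfamily indexed by $I$ is $a_I$. We set
\begin{align*}
\ell(a)=\big(\E\|a(\eps)\|^p\big)^{1/p},\qquad \ell_F(a)=\big(\E\|a(\eps)\|_F^p\big)^{1/p}.
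\end{align*}
The vector $U$ is uniform on $[-1,1]^N$. For weights $w_i$ we write $w(I)=\sum_{i\in I}w_i$. We often use that adding an independent summand cannot increase $Q$.

\section{Random sums in $p$-normed spaces}\label{sec prelim}

The facts in this section are essentially standard. In particular, Kahane's inequality for quasi-norms is due to Kalton \cite{Kal81}. We include proofs, since the usual ones rely on convexity.

\begin{lem}\label{lem finite}
Let $F\subseteq E$ have dimension $m\ge1$. There is a Euclidean norm $|\cdot|$ on $F$ with $|x|\le\|x\|\le m^{2/p}|x|$. A subset of $F$ of diameter at most $D$, where $D\ge1$, is covered by $(CD)^m$ balls of radius $1$ centered in $F$.
\end{lem}

\begin{proof}
Choose $v_1,\dots,v_m\in K\cap F$ with maximal determinant. For $x=\sum_jt_jv_j$ we have $\max_j|t_j|\le\|x\|\le m^{1/p}\max_j|t_j|$. Take $|x|^2=m^{-1}\sum_jt_j^2$.

The balls of radius $3^{-1/p}$ around the points of a maximal $1$-separated subset are disjoint, and they lie in a ball of radius $(D^p+1)^{1/p}$. The second assertion follows by comparing volumes in $F$.
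\end{proof}

\begin{lem}\label{lem moments}
There is $c_0=c_0(p)\in(0,1)$ such that the following hold for every family $a$.
\begin{enumerate}
\item[(i)] If $|t_i|\le1$ for all $i$, then $\ell\big((t_ia_i)\big)\le C\ell(a)$.
\item[(ii)] $\|a(y)\|\le C\ell(a)|y|_2$ for every $y\in\R^N$.
\item[(iii)] For $s\ge1$, each of $\|a(U)\|$ and $\|a(\eps)\|$ exceeds $Cs\ell(a)$ with probability at most $e^{-s^2}$.
\item[(iv)] If $Q(a(\eps),t)\ge1-c_0$ or $Q(a(U),t)\ge1-c_0$, then $\ell(a)\le Ct$.
\end{enumerate}
\end{lem}

\begin{proof}
(i) If $t\in\{0,1\}^N$, then $\sum_it_i\eps_ia_i$ is the average of two copies of $a(\eps)$. In general we may assume $t_i\ge0$. Write $t=\sum_{j\ge1}2^{-j}t^{(j)}$ with $t^{(j)}\in\{0,1\}^N$, and use the subadditivity of $\ell^p$. It follows that $\E\|a(V)\|^p\le C\ell(a)^p$ whenever the $V_i$ are independent, symmetric and bounded by $1$.

(ii) Let $\psi(x)=\prod_i\cos(\pi x_i/2)$ on $[-1,1]^N$, and $\psi=0$ elsewhere. Then $\psi^2$ is a probability density. By (i), the set $A=\{x:\|a(x)\|\le C\ell(a)\}$ satisfies $\int_A\psi^2\ge0.9$. Since $\int(\partial_y\psi)^2=\pi^2|y|_2^2/4$, we have $\|\psi(\cdot+y)-\psi\|_{L_2}\le1/2$ when $|y|_2=1/\pi$. For such $y$,
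\begin{align*}
\int_{A-y}\psi^2\ge\big(\sqrt{0.9}-0.5\big)^2>0.1 .
\end{align*}
So $A$ meets $A-y$, which gives $\|a(y)\|\le C\ell(a)$.

(iii) By (i) we may assume that $\p(U\in A)\ge1/2$. The vector $U$ is a $1$-Lipschitz image of a standard Gaussian vector. Gaussian isoperimetry \cite{Led01} thus gives $\p\big(\dist(U,A)>2s\big)\le\frac12e^{-2s^2}$ for the Euclidean distance. Together with (ii), this proves the claim for $U$. For the signs, take $\eps_i=\mathrm{sign}\,U_i$ and note that $U'=\eps-U$ is again uniform on the cube.

(iv) Let $Z$ be $a(\eps)$ or $a(U)$. From $\eps=U+U'$ we get $\E\|Z\|^p\ge\ell(a)^p/2$, and (iii) gives $\E\|Z\|^{2p}\le C\ell(a)^{2p}$. By the Paley--Zygmund inequality, $\|Z\|^p\ge\ell(a)^p/4$ with probability at least $3c_0$, for a suitable $c_0$. On the other hand, with probability at least $1-2c_0$ both $Z$ and $-Z$ lie in one ball of radius $t$, and then $\|2Z\|^p\le2t^p$. These two events intersect.
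\end{proof}

\begin{lem}\label{lem split}
Let $a_i=f_i+b_i$, where the $f_i$ lie in a subspace of dimension $m$ and $\ell(b)\le B$, with $B\ge1$. Assume that $\rho=Q(a(\eps),1)\ge e^{-k}$, where $k\ge2$. Then with probability at least $\rho/2$, the vector $f(\eps)$ lies in a fixed set of diameter at most $C\sqrt kB$. Moreover,
\begin{align*}
\min\big\{Q(f(\eps),1),\,Q(b(\eps),2^{1/p})\big\}\ge\frac\rho2\big(C\sqrt kB\big)^{-m}.
\end{align*}
\end{lem}

\begin{proof}
By Lemma \ref{lem moments}(iii), there is $x$ such that with probability at least $\rho/2$ both $\|a(\eps)-x\|\le1$ and $\|b(\eps)\|\le C\sqrt kB$. This proves the first assertion. Cover the values of $f(\eps)$ on this event using Lemma \ref{lem finite}, and keep the most likely ball. If its center is $x'$, then on the resulting event $\|b(\eps)-(x-x')\|^p\le2$.
\end{proof}

\section{An inverse theorem for quasi-norms}\label{sec inverse}

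In the next theorem $k$ measures the small ball probability, and $W_s$ measures how far the vectors are from a subspace of dimension $s$. Neither $N$ nor the dimension of $E$ enters the bounds.

\begin{thm}\label{thm inverse}
Let $d\ge0$ be an integer, let $k\ge2$, and assume that $Q(X,1)\ge e^{-k}$. Then there are numbers $W_0,\dots,W_d\ge1$ with
\begin{align}\label{product}
W_0W_1\cdots W_d\le C_de^{2k}
\end{align}
such that the following holds for each $s\in\{0,\dots,d\}$, with $L=C_dk^CW_s$. There are a subspace $F$ with $\dim F\le s$, a set $G\subseteq[N]$, and for $i\in G$ a decomposition $a_i=f_i+b_i$ with $f_i\in F$ and a weight $w_i\in[0,1]$, such that
\begin{enumerate}
\item[(a)] $\card([N]\setminus G)\le L$ and $w(G)\le L$;
\item[(b)] $\ell(b_G)\le\sqrt L$;
\item[(c)] $\ell(b_I)\le C$ for every $I\subseteq G$ with $w(I)\le1$. In particular, $\|b_i\|\le C$ for all $i\in G$.
\end{enumerate}
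\end{thm}

The essential point is that the constant in (c) depends only on $p$. The proof uses four lemmas. The first one finds a quotient in which $X$ is small.

\begin{lem}\label{lem quotient}
If $Q(X,1)\ge e^{-k}$ with $k\ge2$, then there is a subspace $F$ with $\dim F\le Ck^2$ and $\ell_F(a)\le Ck^{1/p}$.
\end{lem}

\begin{proof}
Put $M=\lceil2k/c_0\rceil$ and $t_0=2^{1/p-1}$. Call $I\subseteq[N]$ \emph{light} if
\begin{align*}
\p\big(\|a_I(\eps)\|_H\le t_0\big)\ge1-c_0
\end{align*}
for some subspace $H$ with $\dim H<M$, and \emph{heavy} otherwise. For a light set, Lemma \ref{lem moments}(iv) in $E/H$ gives $\ell_H(a_I)\le C$.

Suppose that $I_1,\dots,I_M$ are disjoint and heavy. Let $Z_j=a_{I_j}(\eps)$, and let $H_j$ be the span of $Z_1,\dots,Z_{j-1}$. Let $T$ be the random set of those $j$ for which $\|Z_j\|_{H_j}>t_0$. Given $Z_1,\dots,Z_{j-1}$, the index $j$ belongs to $T$ with probability at least $c_0$. Hence
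\begin{align*}
\E\,2^{-\card(T)}\le(1-c_0/2)^M<e^{-k}.
\end{align*}
Now $\sum_jZ_j$ has the same law as $\sum_j\sigma_jZ_j$, with new independent signs $\sigma_j$. Fix the $Z_j$ and the signs outside $T$. Two different sign patterns on $T$ give sums whose difference lies in $\pm2Z_j+H_j$, where $j$ is the last index at which the patterns differ. This difference has quasi-norm greater than $2^{1/p}$, so a ball of radius $1$ contains at most one of the sums. We obtain $Q(X,1)\le\E\,2^{-\card(T)}<e^{-k}$, a contradiction.

Starting from the left, cut $[N]$ into consecutive intervals, closing each one as soon as it becomes heavy. Fewer than $M$ intervals are closed. Therefore $[N]$ is a disjoint union of at most $M$ light sets and fewer than $M$ singletons. Let $F$ be spanned by the subspaces attached to the light sets and the vectors indexed by the singletons. Then $\dim F\le M^2$ and $\ell_F(a)^p\le CM$.
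\end{proof}

Next we return from the quotient to $E$ in a linear way. This is an elementary, averaged relative of the Kalton--Roberts theorem on nearly additive set functions \cite{KR83}.

\begin{lem}\label{lem lift}
If $\dim F=m\ge1$, then there are $f_i\in F$ with $\ell(a-f)\le Cm^{2/p}\ell_F(a)$.
\end{lem}

\begin{proof}
For $y\in\{-1,0,1\}^N$ choose $h(y)\in F$ with $\|a(y)-h(y)\|=\|a(y)\|_F$, in such a way that $h(-y)=-h(y)$. For $I\subseteq[N]$ let
\begin{align*}
\Delta_I(\eps)=h(\eps)-h(\eps1_I)-h(\eps1_{I^c}).
\end{align*}
Since $y\mapsto a(y)$ is linear,
\begin{align*}
\|\Delta_I(\eps)\|^p\le\|a(\eps)\|_F^p+\|a(\eps1_I)\|_F^p+\|a(\eps1_{I^c})\|_F^p.
\end{align*}
Let $|\cdot|$ be the Euclidean norm on $F$ from Lemma \ref{lem finite}. Parts (i) and (iii) of Lemma \ref{lem moments}, applied in $E/F$, give $\E|\Delta_I|^2\le C\ell_F(a)^2$.

Expand $h(\eps)=\sum_S\hat h(S)\prod_{i\in S}\eps_i$. If $S$ meets both $I$ and $I^c$, then the Walsh coefficient of $\Delta_I$ at $S$ equals $\hat h(S)$. For a uniformly random $I$ and any $S$ with at least two elements, this happens with probability at least $1/2$. By Parseval's identity,
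\begin{align*}
\sum_{\card(S)\ge2}|\hat h(S)|^2\le C\ell_F(a)^2.
\end{align*}
Also $\hat h(\emptyset)=0$, because $h$ is odd. With $f_i=\hat h(\{i\})$ we get $\E|h(\eps)-f(\eps)|^2\le C\ell_F(a)^2$. The lemma follows from $\|\cdot\|\le m^{2/p}|\cdot|$ and $\E\|a(\eps)-h(\eps)\|^p=\ell_F(a)^p$.
\end{proof}

The third lemma is Euclidean. It combines the Gaussian weight used in \cite{FS07, FGG14} with the classical use of H\"older's inequality in this problem, as in \cite{Hal77, TV12}.

\begin{lem}\label{lem euclid}
Let $f_1,\dots,f_N$ be vectors in a Euclidean space, and define
\begin{align*}
W(H)=\sum_{i=1}^N\min\big\{1,\dist(f_i,H)^2\big\},\qquad W_s=\max\Big\{1,\min_{\dim H\le s}W(H)\Big\}.
\end{align*}
Then $\p\big(|f(\eps)-x|\le1\big)\le C_d(W_0\cdots W_d)^{-1/2}$ for every $x$.
\end{lem}

\begin{proof}
For a subspace $H$ of dimension $s\le d+1$, let $\xi$ be a standard Gaussian vector in $H^\perp$, and put
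\begin{align*}
\Phi(H)=\sup_{\theta\in\R^N}\E\prod_{i=1}^N\big|\cos(\langle\xi,f_i\rangle+\theta_i)\big|^{(d+1-s)/(d+1)}.
\end{align*}
The Fourier transform of the Gaussian density gives
\begin{align*}
\p\big(|f(\eps)-x|\le1\big)\le\sqrt e\,\E e^{-|f(\eps)-x|^2/2}\le\sqrt e\,\Phi(\{0\}).
\end{align*}
We show by downward induction on $s$ that $\Phi(H)\le C_d(W_s\cdots W_d)^{-1/2}$. This is trivial if $s=d+1$, and also if $W_s=1$.

Otherwise let $\omega_i=\min\{1,\dist(f_i,H)^2\}$ and $W=\sum_i\omega_i\ge W_s$. Write $h_i$ for the $i$-th absolute cosine, and $\Pi=\prod_ih_i^{(d-s)/(d+1)}$. H\"older's inequality with exponents $W/\omega_i$, for the Gaussian measure weighted by $\Pi$, gives
\begin{align*}
\E\Big[\Pi\prod_ih_i^{1/(d+1)}\Big]\le\max_{i:\,\omega_i>0}\E\big[\Pi\,h_i^{q_i}\big],\qquad q_i=\frac{W}{(d+1)\omega_i}.
\end{align*}
Condition on $\langle\xi,f_i\rangle$ and integrate over the orthogonal complement of $H+\R f_i$. This bounds the $i$-th term by $\Phi(H+\R f_i)\,\E h_i^{q_i}$. The density of $\langle\xi,f_i\rangle$ modulo $\pi$ is at most $C/\sqrt{\omega_i}$, and $\int_0^\pi|\cos u|^q\,du\le C/\sqrt q$. Hence $\E h_i^{q_i}\le C\sqrt{(d+1)/W}$, which completes the induction.
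\end{proof}

The last lemma is the main one. The error term $b$ produced by the previous lemmas grows with $k$. We show that on sets of small weight it is bounded by a constant.

\begin{lem}\label{lem weights}
Let $a_i=f_i+b_i$, where the $f_i$ lie in a subspace of dimension $m$ and $\ell(b)\le B$, with $B\ge2$. Assume that $Q(a(\eps),1)\ge e^{-k}$, where $k\ge2$, and put $\Lambda=k+m+\log B$. Then there are weights $w_i\ge0$ with $w([N])\le CB^2\Lambda^6$ such that $\ell(b_I)\le C$ whenever $w(I)\le1$.
\end{lem}

\begin{proof}
\noindent{\bf Step 1: Passing to the solid cube.}
By Lemma \ref{lem split}, there is $x_1$ with
\begin{align*}
\p\big(\|b(\eps)-x_1\|\le2^{1/p}\big)\ge e^{-C\Lambda^2}.
\end{align*}
Let $q=\lceil\log_2B\rceil$, and use the binary expansion
\begin{align*}
U=\sum_{j=1}^q2^{-j}\eps^{(j)}+2^{-q}U',
\end{align*}
where the sign vectors $\eps^{(j)}$ and the uniform vector $U'$ are independent. With probability at least $\frac12e^{-Cq\Lambda^2}$, every $b(\eps^{(j)})$ is within $2^{1/p}$ of $x_1$ and $\|b(U')\|\le CB$. On this event, with $x_2=(1-2^{-q})x_1$,
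\begin{align*}
\|b(U)-x_2\|^p\le2\sum_{j\ge1}2^{-jp}+\big(2^{-q}CB\big)^p\le C.
\end{align*}
Hence the set $A=\{y\in[-1,1]^N:\|b(y)-x_2\|\le C\}$ satisfies $\p(U\in A)\ge e^{-\kappa}$, with $\kappa=C\Lambda^3$. Put $\theta=c_0/5$. Enlarging the constant in $\kappa$, we may assume that $e^{-\kappa}\le\theta$.

\noindent{\bf Step 2: The weights.}
On the cube define
\begin{align*}
g(y)=\exp\big(-\kappa B\,\dist(y,A)\big),\qquad A'=\{y:\dist(y,A)\le1/B\},
\end{align*}
with the Euclidean distance. By Lemma \ref{lem moments}(ii),
\begin{align}\label{on A'}
\|b(y)-x_2\|\le C,\qquad y\in A'.
\end{align}
Let $Z=\E g(U)^2\ge e^{-\kappa}$. Outside $A'$ we have $g^2\le e^{-2\kappa}\le\theta Z$. Set
\begin{align*}
w_i=\frac{\E\,(\partial_ig)^2(U)}{\theta Z}.
\end{align*}
Since $|\nabla g|_2\le\kappa Bg$ almost everywhere, $w([N])\le\kappa^2B^2/\theta\le CB^2\Lambda^6$.

\noindent{\bf Step 3: Sets of small weight.}
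Let $w(I)\le1$, and let $\bar g$ be the average of $g$ over the coordinates in $I$. The Poincar\'e inequality on $[-1,1]^I$ has constant $4/\pi^2<1$ in every dimension. Therefore
\begin{align*}
\E(g-\bar g)^2\le\sum_{i\in I}\E(\partial_ig)^2\le\theta Z.
\end{align*}
It follows that $\E\bar g^2\ge(1-\theta)Z$, and that
\begin{align*}
\E\big[\bar g^2\,1_{U\notin A'}\big]\le2\E(g-\bar g)^2+2\E\big[g^2\,1_{U\notin A'}\big]\le4\theta Z.
\end{align*}
The function $\bar g$ depends only on the coordinates outside $I$. So we can fix those coordinates in such a way that the conditional probability of $U\notin A'$ is at most $4\theta/(1-\theta)\le c_0$. By \eqref{on A'}, this means that $Q(b_I(U),C)\ge1-c_0$. Lemma \ref{lem moments}(iv) now gives $\ell(b_I)\le C$.
\end{proof}

The four lemmas combine as follows.

\begin{proof}[Proof of Theorem \ref{thm inverse}]
By Lemmas \ref{lem quotient} and \ref{lem lift}, we can write $a_i=f_i'+b_i'$, where the $f_i'$ lie in a subspace $F'$ of dimension $m\le Ck^2$ and $\ell(b')\le Ck^{5/p}$. Give $F'$ the Euclidean norm of Lemma \ref{lem finite}. By Lemma \ref{lem split}, with probability at least $e^{-k}/2$ the vector $f'(\eps)$ lies in a fixed Euclidean ball of radius $D=Ck^C$. Apply Lemma \ref{lem euclid} to the vectors $f_i'/D$. The resulting numbers $W_s$ satisfy \eqref{product}.

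Fix $s$, and let $F\subseteq F'$ attain the minimum in the definition of $W_s$. Let $f_i$ be the orthogonal projection of $f_i'$ onto $F$, let $b_i=a_i-f_i$, and let $G_0=\{i:|f_i'-f_i|<D\}$. Then $G_0$ omits at most $W_s$ indices, and $\sum_{i\in G_0}|f_i'-f_i|^2\le D^2W_s$. Thus
\begin{align*}
\ell(b_{G_0})^p\le\ell(b'_{G_0})^p+\big(m^{2/p}D\sqrt{W_s}\big)^p,
\end{align*}
and so $\ell(b_{G_0})\le B=Ck^C\sqrt{W_s}$.

Apply Lemma \ref{lem weights} to the family $a_{G_0}$. By \eqref{product} we have $\Lambda\le C_dk$, so the total weight is at most $C_dk^CW_s$. Finally let $G=\{i\in G_0:w_i\le1\}$. The number of indices removed is at most the total weight. Properties (a)--(c) follow, using Lemma \ref{lem moments}(i) for (b).
\end{proof}

\subsection{Reduction to bounded dimension}

In the polynomial range, Theorem \ref{thm inverse} brings the problem into the setting of the finite dimensional theory.

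\begin{cor}\label{cor reduction}
Given $A,\eta>0$, there are $D$ and $N_0$, depending only on $A$, $\eta$ and $C_K$, with the following property. If $N\ge N_0$ and $Q(X,1)\ge N^{-A}$, then there are vectors $f_1,\dots,f_N$ spanning a space of dimension at most $D$ such that $\|a_i-f_i\|\le C$ for all but $N^\eta$ indices, and
\begin{align*}
Q\Big(\sum_{i=1}^N\eps_if_i,1\Big)\ge N^{-\eta}\,Q(X,1).
\end{align*}
\end{cor}

\begin{proof}
Choose $D$ with $\frac\eta2\sum_{s=1}^D\frac1s\ge2A+1$, and apply Theorem \ref{thm inverse}, with $d=D$ and $k=A\log N$. For large $N$, \eqref{product} forces $W_s^s\le N^{\eta/2}$ for some $1\le s\le D$. Use the decomposition for this $s$, and set $f_i=0$ outside $G$. Then $L\le N^\eta$. Lemma \ref{lem split}, applied to $a_G$, gives
\begin{align*}
Q(f(\eps),1)\ge\tfrac12\big(C\sqrt{kL}\big)^{-s}Q(X,1)\ge N^{-\eta/2}Q(X,1)
\end{align*}
for large $N$.
\end{proof}

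\section{Hal\'asz type estimates}\label{sec halasz}

\begin{thm}\label{thm halasz}
Let $d,n\ge1$. Assume that for every subspace $H\subseteq E$ with $\dim H<d$, at least $n$ indices $i$ satisfy $\inf_{h\in H}\|a_i-h\|\ge1$. Then
\begin{align*}
Q(X,c_d)\le C_d\,n^{-d/2},
\end{align*}
where $c_d,C_d>0$ depend only on $d$ and $C_K$.
\end{thm}

The order $n^{-d/2}$ is attained by $n$ copies of each of $d$ suitably large independent vectors. After rescaling, we may fix the radius to be $1$ and assume, for a large constant $R$, that
\begin{align}\label{spread}
\card\{i:\|a_i\|_H\ge R\}\ge n\qquad\text{whenever }\dim H<d.
\end{align}
We first describe the families for which the estimate is close to being attained.

\begin{lem}[Structure at the critical probability]\label{lem critical}
There is $C_1=C_1(p)$ with the following property. Assume \eqref{spread} with $R>C_1$ and $n\ge n_0(p,d)$, and assume that $Q(X,1)\ge\frac12n^{-d/2}$. Then there are $F,G,f_i,b_i,w_i$ satisfying {\rm(a)--(c)} of Theorem \ref{thm inverse}, with $\dim F=d$ and $L\le(\log n)^{C_d}$, and such that
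\begin{align}\label{l1 bound}
\|b(y)\|\le C_1|y|_1,\qquad y\in\{-1,0,1\}^G.
\end{align}
\end{lem}

\begin{proof}
Apply Theorem \ref{thm inverse} with $k=\log(2n^{d/2})$, and let $C_1$ exceed the constant in (c). Every $i\in G$ then has $\|a_i\|_F<R$. For $s<d$, condition \eqref{spread} and (a) therefore give $n\le C_dk^CW_s$. Since $e^{2k}=4n^d$, it follows from \eqref{product} that $W_d\le C_dk^{Cd}$. Take the decomposition for $s=d$. It has $L\le(\log n)^{C_d}<n$, and so $\dim F=d$ by \eqref{spread}.

Delete from $G$ the at most $L^2$ indices with $w_i>1/L$. Let $y\in\{-1,0,1\}^G$ have support $I$. If $\card(I)\le L$, then $w(I)\le1$, and (c) and Lemma \ref{lem moments}(ii) give $\|b(y)\|\le C|y|_2\le C|y|_1$. If $\card(I)>L$, then (b) gives $\|b(y)\|\le C\sqrt L\,|y|_2\le C|y|_1$. This is \eqref{l1 bound}. Replacing $L$ by $CL^2$ restores (a) and (b).
\end{proof}

The next lemma selects $d$ large groups of vectors that point in independent directions. The normalization in its proof is of the kind used by Maronna \cite{Mar76} and Forster \cite{For02}.

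\begin{lem}[Independent cones]\label{lem cones}
Let $(f_i)$ be a finite family in the Euclidean space $\R^d$. Assume that for every unit vector $\theta$, at least $n$ indices satisfy $|\langle f_i,\theta\rangle|\ge2$. Then there are disjoint index sets $G_1,\dots,G_d$, each of size at least $c_dn$, such that $|f(y)|\ge c_d|y|_1$ whenever $y$ is supported on their union and does not change sign on any $G_j$.
\end{lem}

\begin{proof}
Let $\omega(t)=\min\{1,(t-1)_+\}$, let $\psi(t)=\int_0^t\omega(u)\,du/u$, and put $\lambda=n/(2d)$. Choose $T$ minimizing
\begin{align*}
\sum_i\psi(|Tf_i|)-\lambda\log\det T
\end{align*}
among matrices with $\|T\|_{\rm op}\le1$ and $\det T>0$. The minimum exists, because $\psi\ge0$ and the second term tends to infinity as $\det T\to0$. Put $\omega_i=\omega(|Tf_i|)$. Comparison with $(1-t)T$ as $t\downarrow0$ shows that $\sum_i\omega_i\le d\lambda<n$.

If $\|T\|_{\rm op}=1$, there is a unit vector $\theta$ with $|Tx|\ge|\langle x,\theta\rangle|$ for all $x$. Then $\omega_i=1$ for at least $n$ indices, which is impossible. So $T$ is an interior point. Keep only the indices with $\omega_i>0$; they satisfy $|Tf_i|>1$. Writing $u_i=Tf_i/|Tf_i|$, the vanishing of the derivative at $T$ reads
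\begin{align*}
\sum_i\omega_i\,u_i\otimes u_i=\lambda\,\mathrm{Id}.
\end{align*}

Put $\gamma=(2d)^{-d/2}/d$, and partition the sphere into $M=M(d)$ cells of diameter at most $\gamma/2$. Discard the cells of total $\omega$-weight less than $\lambda/(2M)$. This removes weight at most $\lambda/2$, so for every unit vector $\theta$ some remaining $u_i$ has $|\langle u_i,\theta\rangle|\ge(2d)^{-1/2}$. We can therefore select $v_1,\dots,v_d$ among the remaining $u_i$, each at distance at least $(2d)^{-1/2}$ from the span of its predecessors. Their determinant has modulus at least $(2d)^{-d/2}$. Cramer's rule then gives $|\sum_jt_jv_j|\ge\gamma\sum_j|t_j|$. In particular, the $v_j$ lie in different cells.

Let $G_j$ consist of the indices for which $u_i$ lies in the cell of $v_j$. Then $\card(G_j)\ge\lambda/(2M)$. For $y$ as in the statement, put $t_j=\sum_{i\in G_j}y_i|Tf_i|$. Then
\begin{align*}
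|f(y)|\ge|Tf(y)|\ge\gamma\sum_j|t_j|-\frac\gamma2\sum_i|y_i|\,|Tf_i|=\frac\gamma2\sum_i|y_i|\,|Tf_i|\ge\frac\gamma2|y|_1,
\end{align*}
as required.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm halasz}]
Assume \eqref{spread}, with $R$ large in terms of $p$ and $d$. We may suppose that $n\ge n_0(p,d)$ and $Q(X,1)\ge\frac12n^{-d/2}$, since otherwise there is nothing to prove. Apply Lemma \ref{lem critical}, and give $F$ the Euclidean norm of Lemma \ref{lem finite}.

For every hyperplane $H$ of $F$, at least $n-L\ge n/2$ indices $i\in G$ satisfy $\|f_i\|_H^p\ge R^p-C_1^p$. For these indices $\dist(f_i,H)\ge c_dR$. Lemma \ref{lem cones}, applied to a multiple of $(f_i)_{i\in G}$, gives disjoint sets $G_j\subseteq G$ of sizes $n_j\ge c_dn$. Let $y\ne0$ have entries in $\{-1,0,1\}$, be supported on their union, and not change sign on any $G_j$. By \eqref{l1 bound},
\begin{align}\label{separation}
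\|a(y)\|^p\ge\big((c_dR)^p-C_1^p\big)|y|_1^p>2.
\end{align}

Fix the signs outside $\bigcup_jG_j$. Partition each cube $\{-1,1\}^{G_j}$ into $\binom{n_j}{\lfloor n_j/2\rfloor}$ chains (see \cite{Bol86}). Two distinct points in a product of $d$ such chains differ by $2y$, with $y$ as above. By \eqref{separation}, at most one point of the product has its signed sum in a given ball of radius $1$. Hence
\begin{align*}
Q(X,1)\le\prod_{j=1}^d\beta_{n_j}\le C_dn^{-d/2}.
\end{align*}
This proves the theorem.
\end{proof}

\section{Erd\H os--Kleitman type estimates}\label{sec erdos}

For $d=1$, Lemma \ref{lem critical} shows that the sign vectors whose sums fall in a given ball form an antichain once the coordinates outside $G$ are fixed. To reach the exact bound $\beta_N$, we show that in a counterexample \eqref{l1 bound} would extend to those coordinates as well. This requires a bound for short sums of the $b_i$ taken without signs.

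\begin{lem}\label{lem walk}
Consider the decomposition of Lemma \ref{lem critical} with $d=1$ and $n=N$. Let $i_1,i_2,\dots$ be independent and uniform in $G$. Put $Y_t=b_{i_1}+\dots+b_{i_t}$ and $s=\lceil N^{0.1}\rceil$. If $N$ is large in terms of $p$, then
\begin{align*}
\p\Big(\max_{t\le2s}\|Y_t\|\le C\Big)\ge\frac34.
\end{align*}
\end{lem}

\begin{proof}
Write $M=\card(G)\ge N/2$ and $\mu(t)=\E\|Y_t\|^p$. Let $t\le N^{0.3}$. Except with probability $(t^2+tL)/M$, the indices $i_1,\dots,i_t$ are distinct and have total weight at most $1$. By (c),
\begin{align*}
\E\Big\|\sum_{j\le t}\eps_jb_{i_j}\Big\|^p\le C+Ct\,\frac{t^2+tL}{M}\le C.
\end{align*}
Let $Y_t'$ be an independent copy of $Y_t$. Symmetrization gives $\E\|Y_t-Y_t'\|^p\le C$. The identity $2Y_t=(Y_t+Y_t')+(Y_t-Y_t')$ then yields
\begin{align}\label{doubling}
2^p\mu(t)\le\mu(2t)+C,\qquad t\le N^{0.3}.
\end{align}

Now let $1\le t\le2s$, and choose $q$ so that $T=2^qt\in[N^{0.3},2N^{0.3})$. The vector $y$ of multiplicities of $i_1,\dots,i_T$ satisfies $\E|y|_2^2\le2T$. So (b) and Lemma \ref{lem moments}(ii) give $\mu(T)\le C(LT)^{p/2}$. Iterating \eqref{doubling},
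\begin{align*}
\mu(t)\le C+2^{-qp}\mu(T)\le C+C\big(t\sqrt{L/T}\big)^p\le C.
\end{align*}
Finally, Etemadi's inequality \cite{Ete85} states that
\begin{align*}
\p\Big(\max_{t\le2s}\|Y_t\|^p>3u\Big)\le3\max_{t\le2s}\p\big(\|Y_t\|^p>u\big).
\end{align*}
Its proof uses only independence and the triangle inequality, so it applies to $\|\cdot\|^p$. Markov's inequality completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm main}]
We show that $Q(X,1)\le\beta_N$ when $\|a_i\|\ge R$ for all $i$, with $R$ large in terms of $p$. All the constants below, and the threshold $N_0$ above which the argument works, are independent of $R$.

If $N\le N_0$, give the span of the $a_i$ the Euclidean norm of Lemma \ref{lem finite}. Then $|a_i|\ge RN_0^{-2/p}$, and the sums in a ball of radius $1$ have Euclidean diameter at most $2^{1/p}$. For large $R$, Theorem \ref{thm kleitman} applies.

So let $N>N_0$, and suppose that for some $x$ the set
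\begin{align*}
\mathcal F=\big\{\sigma\in\{-1,1\}^N:\|a(\sigma)-x\|\le1\big\}
\end{align*}
has density greater than $\beta_N$. Since $\beta_N\ge\frac12N^{-1/2}$, Lemma \ref{lem critical} applies with $d=1$ and $n=N$. Write $F=\R v$ with $\|v\|=1$, and $f_i=\alpha_iv$ for $i\in G$. Replacing some of the $a_i$ by $-a_i$, we may assume that $\alpha_i\ge0$. Put $M=\card(G)$ and $J=[N]\setminus G$.

\noindent{\bf Step 1: The sections of $\mathcal F$ are antichains.}
By \eqref{l1 bound} we have $\alpha_i^p\ge R^p-C_1^p$. Hence, for every nonempty $I\subseteq G$,
\begin{align}\label{antichain}
\Big\|\sum_{i\in I}a_i\Big\|^p\ge\Big(\sum_{i\in I}\alpha_i\Big)^p-\big(C_1\card(I)\big)^p\ge\big(R^p-2C_1^p\big)\card(I)^p>2.
\end{align}
Thus for each $z\in\{-1,1\}^J$, the section of $\mathcal F$ over $z$ is an antichain in $\{-1,1\}^G$.

\noindent{\bf Step 2: A random chain meets $\mathcal F$ near its middle.}
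We use Lubell's random chain (see \cite{Bol86}). Order $G$ uniformly at random. Let $\sigma^h\in\{-1,1\}^G$ equal $1$ exactly on the first $h$ indices, and let $z$ be independent and uniform in $\{-1,1\}^J$. By Step 1, at most one $h$ satisfies $(z,\sigma^h)\in\mathcal F$. Call it $\tau$ if it exists. Counting $\mathcal F$ level by level gives
\begin{align*}
\beta_N<2^{-N}\card(\mathcal F)=\E\,2^{-M}\binom M\tau,
\end{align*}
where the binomial coefficient is read as $0$ if $\tau$ does not exist.

Let $s=\lceil N^{0.1}\rceil$, and let $\delta$ be the probability that $\tau$ does not exist or $|\tau-M/2|\ge s$. For $|h-M/2|\ge s$ we have $2^{-M}\binom Mh\le(1-cs^2/M)\beta_M$. Also $\beta_{j+1}\ge\frac{j+1}{j+2}\beta_j$ for every $j$, and $N-M\le L$. Hence
\begin{align*}
\Big(1-\frac LM\Big)\beta_M\le\beta_N\le\Big(1-\frac{c\,\delta s^2}{M}\Big)\beta_M.
\end{align*}
So $\delta\le CL/s^2$, which tends to $0$ as $N\to\infty$.

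\noindent{\bf Step 3: The exceptional vectors.}
Put $h_0=\lfloor M/2\rfloor-s$. The indices in positions $h_0+1,\dots,h_0+2s$ form a sample without replacement from $G$. Its total variation distance from an independent sample is at most $4s^2/M$. By Lemma \ref{lem walk}, Step 2 and Markov's inequality, for large $N$ we can fix an ordering with two properties:
\begin{itemize}
\item $\|b_G(\sigma^h-\sigma^{h_0})\|\le C$ for all $h_0\le h\le h_0+2s$;
\item for a proportion at least $1-c_0$ of the vectors $z$, the index $\tau$ exists and lies in this range.
\end{itemize}
For $i\in G$, the vectors $a_i$ and $b_i$ agree modulo $F$. So for each such $z$,
\begin{align*}
\big\|a_J(z)+a_G(\sigma^{h_0})-x\big\|_F^p\le1+\big\|b_G(\sigma^\tau-\sigma^{h_0})\big\|^p\le C.
\end{align*}
Lemma \ref{lem moments}(iv) in $E/F$ gives $\ell_F(a_J)\le C$. By Lemma \ref{lem lift} with $m=1$, we can write $a_i=\alpha_iv+b_i$ for $i\in J$ as well, with $\ell(b_J)\le C$. Lemma \ref{lem moments}(ii) and \eqref{l1 bound} now give a constant $C_2=C_2(p)$ such that
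\begin{align*}
\|b(y)\|\le C_2|y|_1,\qquad y\in\{-1,0,1\}^N.
\end{align*}

Change signs in $J$ so that every $\alpha_i$ is nonnegative. For large $R$, the computation \eqref{antichain}, with $C_2$ in place of $C_1$, holds for every nonempty $I\subseteq[N]$. So $\mathcal F$ itself is an antichain. By Sperner's theorem its density is at most $\beta_N$, a contradiction.
\end{proof}

\subsection{General independent summands}

Kolmogorov's device of conditioning down to two-point distributions turns Theorem \ref{thm main} into an inequality of Kolmogorov--Rogozin type.

\begin{cor}
Let $Z_1,\dots,Z_N$ be independent random vectors in a finite dimensional space with a continuous quasi-norm, and assume that $Q(Z_i,1)\le1-q_i$ with $q_i\ge0$. Then, with $c$ as in Theorem \ref{thm main},
\begin{align*}
Q\Big(\sum_{i=1}^NZ_i,\frac c2\Big)\le\Big(\sum_{i=1}^Nq_i\Big)^{-1/2}.
\end{align*}
\end{cor}

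\begin{proof}
Let $Z_i',Z_i''$ be independent copies of $Z_i$. Then $Z_i$ has the law of $\frac12(Z_i'+Z_i'')+\frac12\eps_i(Z_i'-Z_i'')$, and $\p(\|Z_i'-Z_i''\|>1)\ge q_i$. Let $\nu$ be the number of indices with $\|Z_i'-Z_i''\|>1$. Conditionally on all the copies, Theorem \ref{thm main} bounds the small ball probability by $\beta_\nu\le(1+\nu)^{-1/2}$. Moreover,
\begin{align*}
\E\frac1{1+\nu}=\int_0^1\E\,t^\nu\,dt\le\int_0^1e^{-(1-t)\sum_iq_i}\,dt\le\Big(\sum_iq_i\Big)^{-1}.
\end{align*}
The result follows from Jensen's inequality.
\end{proof}

\begin{thebibliography}{FGG15}

\bibitem[Bol86]{Bol86} B. Bollob\'as, \emph{Combinatorics}, Cambridge University Press, 1986.

\bibitem[Erd45]{Erd45} P. Erd\H os, \emph{On a lemma of Littlewood and Offord}, Bull. Amer. Math. Soc. \textbf{51} (1945), 898--902.

\bibitem[Ete85]{Ete85} N. Etemadi, \emph{On some classical results in probability theory}, Sankhy\=a Ser. A \textbf{47} (1985), 215--221.

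\bibitem[FGG14]{FGG14} O. Friedland, O. Giladi and O. Gu\'edon, \emph{Small ball estimates for quasi-norms}, arXiv:1410.0780.

\bibitem[FGG15]{FGG15} O. Friedland, O. Giladi and O. Gu\'edon, \emph{Inverse Littlewood--Offord problems for quasi-norms}, arXiv:1510.03937.

\bibitem[For02]{For02} J. Forster, \emph{A linear lower bound on the unbounded error probabilistic communication complexity}, J. Comput. System Sci. \textbf{65} (2002), 612--625.

\bibitem[FS07]{FS07} O. Friedland and S. Sodin, \emph{Bounds on the concentration function in terms of the Diophantine approximation}, C. R. Math. Acad. Sci. Paris \textbf{345} (2007), 513--518.

\bibitem[Hal77]{Hal77} G. Hal\'asz, \emph{Estimates for the concentration function of combinatorial number theory and probability}, Period. Math. Hungar. \textbf{8} (1977), 197--211.

\bibitem[Kal81]{Kal81} N. J. Kalton, \emph{Convexity, type and the three space problem}, Studia Math. \textbf{69} (1981), 247--287.

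\bibitem[Kle70]{Kle70} D. J. Kleitman, \emph{On a lemma of Littlewood and Offord on the distributions of linear combinations of vectors}, Adv. Math. \textbf{5} (1970), 155--157.

\bibitem[KPR84]{KPR84} N. J. Kalton, N. T. Peck and J. W. Roberts, \emph{An $F$-space sampler}, London Math. Soc. Lecture Note Series 89, Cambridge University Press, 1984.

\bibitem[KR83]{KR83} N. J. Kalton and J. W. Roberts, \emph{Uniformly exhaustive submeasures and nearly additive set functions}, Trans. Amer. Math. Soc. \textbf{278} (1983), 803--816.

\bibitem[Led01]{Led01} M. Ledoux, \emph{The concentration of measure phenomenon}, American Mathematical Society, 2001.

\bibitem[LR94]{LR94} I. Leader and A. J. Radcliffe, \emph{Littlewood--Offord inequalities for random variables}, SIAM J. Discrete Math. \textbf{7} (1994), 90--101.

\bibitem[LX20]{LX20} K. Luh and D. Xiang, \emph{A nonuniform Littlewood--Offord inequality for all norms}, arXiv:2008.12341.

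\bibitem[Mar76]{Mar76} R. A. Maronna, \emph{Robust $M$-estimators of multivariate location and scatter}, Ann. Statist. \textbf{4} (1976), 51--67.

\bibitem[NV11]{NV11} H. Nguyen and V. Vu, \emph{Optimal inverse Littlewood--Offord theorems}, Adv. Math. \textbf{226} (2011), 5298--5319.

\bibitem[RV09]{RV09} M. Rudelson and R. Vershynin, \emph{Smallest singular value of a random rectangular matrix}, Comm. Pure Appl. Math. \textbf{62} (2009), 1707--1739.

\bibitem[TV09]{TV09} T. Tao and V. Vu, \emph{Inverse Littlewood--Offord theorems and the condition number of random discrete matrices}, Ann. of Math. \textbf{169} (2009), 595--632.

\bibitem[TV12]{TV12} T. Tao and V. Vu, \emph{The Littlewood--Offord problem in high dimensions and a conjecture of Frankl and F\"uredi}, Combinatorica \textbf{32} (2012), 363--372.

\end{thebibliography}

\end{document}
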